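# POMDPs with imprecise parameters can be solved exactly in polynomial time for every fixed imprecision

Claude

*Autonomous unpublished manuscript*

## Abstract

Itoh and Nakamura introduced *POMDPs with imprecise parameters* (POMDPIPs) in the expectation that imprecision lowers the cost of planning. This study asks how far it lowers the worst-case cost. First, we show that an exactly *quasi-optimal* policy for the infinite-horizon problem can be executed by a lookahead whose depth depends only on the imprecision $\epsilon$. The depth does not depend on the number of states, the rewards, or the discount factor. The running time is a fixed polynomial times $k^{O(\epsilon^{-2}\log(1/\epsilon))}$, where $k$ is the number of action-observation pairs. Second, if the sensor does not depend on the action and the reward does not depend on the next state, the exponent falls to $O(\epsilon^{-1}\log(1/\epsilon))$ and the policy is *E-admissible*. Third, an exponent of order $1/\epsilon$ is necessary under the gap exponential time hypothesis. Last, the smallest set of reachable beliefs has worst-case size $k^{\Theta(\epsilon^{-1}\log n)}$ for large numbers $n$ of states. Hence no method that enumerates these beliefs runs in polynomial time.

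*Keywords:* POMDP; Probability interval; Second-order beliefs; E-admissibility; Computational complexity

## 1. Introduction

Exact planning in partially observable Markov decision processes (POMDPs) is intractable. It is PSPACE-hard over a finite horizon [15]. Over a discounted infinite horizon, comparing the optimal value with a threshold is undecidable [12].

The parameters of a POMDP, however, are seldom known exactly. Consider an agent who listens for a tiger behind one of two doors, and who knows only that its hearing is correct with a probability between 0.84 and 0.86. Itoh and Nakamura [9] proposed that such an agent may use whichever permitted values are convenient, provided that it then satisfies the Bellman equations exactly. They called the resulting policies quasi-optimal.

Their algorithm uses this freedom to make beliefs coincide, and then solves a finite belief-state MDP. They noted that the number of beliefs may grow exponentially with the number of states. This leaves a basic question: does a fixed amount of imprecision make the problem tractable?

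We show that it does. Our algorithm spends the imprecision on optimism. At each step it moves its belief slightly toward one favorable state, looks a bounded number of steps ahead, and values the remaining future by one constant. The resulting behavior is exactly quasi-optimal.

This does not follow from an ordinary truncation bound. The discount factor may be exponentially close to 1, an enormous reward may lie just beyond the lookahead, and the Bellman equations allow no error. Our argument rests on a dichotomy. Either the value lost by truncation is small compared with what an unfavorable choice of parameters would take away, or it is so large that a favorable choice gains enough within a bounded number of steps to compensate for it, from any belief. It follows that a short optimistic value dominates the infinite-horizon pessimistic value, with no error term.

The closest earlier work is [9], which was preceded by a study of a special Gaussian problem [5]. Work on robust POMDPs [4,14] seeks max-min policies, and its general problem contains precise POMDPs. For precise finite-horizon POMDPs, approximately optimal policies can be found in quasi-polynomial time if the sensor is observable [8] or, more generally, decodable [7]. Our optimality criterion is different. Under it we obtain exact solutions in polynomial time, and the sensor need not be informative.

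It is known that model error can justify a shorter planning horizon in MDPs [10], and that contamination reduces the discount applied to the nominal transition in the robust Bellman equation [17]. Neither fact gives an exact finite horizon. We borrow two devices from repeated games: punishing a deviation by the worst continuation [1], and self-generating sets of payoff vectors [2].

Section 2 reviews POMDPIPs. Section 3 gives the algorithm, and Section 4 analyzes it and gives the lower bounds. Section 5 concludes. The longer proofs are in the appendices.

## 2. POMDPIPs

### 2.1. Definition

A POMDPIP [9] has finite sets $S$, $A$ and $\Theta$ of states, actions and observations. It also has a reward function $R(s,a,s')$, an initial belief $p_0$, and a discount factor $0\le\gamma<1$.

A *model* is a pair of a transition function $T'(s,a,s')$ and an observation function $O'(s',a,o)$. Each row $T'(s,a,\cdot)$ and $O'(s',a,\cdot)$ is restricted separately, either by intervals for its entries or by a finite list of distributions. Let $M$ be the set of models that obey these restrictions.

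We write $n=|S|$ and $k=|A||\Theta|$, and assume $|A|\ge2$. All data are rational, and $N$ is the length of the input in bits. Beliefs are row vectors in the simplex $\Delta$. We write $\delta_s$ for the point mass at $s$, and $|x|$ for the sum of the entries of a vector $x\ge0$.

### 2.2. Quasi-optimal policies

A *second-order belief* is a probability measure on $M$. For every action-observation history $h$, choose second-order beliefs $\nu_h$ and $\nu_{h,a,o}$. Put $\hat b_\emptyset=p_0$ and

$$\hat b_{h;\langle a,o\rangle}(s')\propto E_{\nu_{h,a,o}}\sum_s\hat b_h(s)T'(s,a,s')O'(s',a,o),$$

$$\hat\rho(h,a)=E_{\nu_h}\sum_{s,s'}\hat b_h(s)T'(s,a,s')R(s,a,s'),$$

$$\hat P(o|h,a)=E_{\nu_h}\sum_{s,s'}\hat b_h(s)T'(s,a,s')O'(s',a,o).$$

As in [9, Appendix C], the updated belief is arbitrary if its normalizing constant is zero. Let $\hat V$ be the unique bounded solution of

$$\hat V(h)=\max_a\Big\{\hat\rho(h,a)+\gamma\sum_o\hat P(o|h,a)\hat V(h;\langle a,o\rangle)\Big\}.\tag{1}$$

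A policy is *quasi-optimal* if, for some choice of second-order beliefs, it attains the maximum in Eq. (1) at every history. It is *E-admissible* [9,11] if this holds for a choice with $\nu_{h,a,o}=\nu_h$ throughout. It is then truly optimal in one possible environment.

An algorithm *implements* a policy if, for every sequence of observations, it takes the actions that the policy prescribes. It is not asked about histories in which its own earlier actions were overruled.

### 2.3. The amount of imprecision

For a distribution $p$, define the contamination set

$$C_\epsilon(p)=\{(1-\epsilon)p+\epsilon q\mid q\text{ is a distribution}\}.$$

Call a row *permissible* if it is a convex combination of rows that obey its restriction. If all rows of a model are permissible, some second-order belief with independent rows acts in the formulas above exactly as that model does [9, Section 4.2]. We may therefore specify second-order beliefs by permissible models.

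Let $0<\epsilon\le1/2$, and let a *nominal* permissible model $(T,O)$ be given. The transitions are *$\epsilon$-imprecise* if every member of every $C_\epsilon(T(s,a,\cdot))$ is permissible. The same definition applies to the observations.

The intervals of radius $\epsilon$ in the experiments of [9] have this property. More generally, suppose that every parameter of an interval POMDPIP varies by at least $\sigma$ over $M$. Then the property holds with $\epsilon=\sigma^2/2$ and an easily computed nominal model (Appendix A).

We consider two cases.

- **Case G (general).** Transitions and observations are both $\epsilon$-imprecise.
- **Case F (fixed sensor).** Transitions are $\epsilon$-imprecise, $O$ does not depend on $a$, and $R$ does not depend on $s'$. The observations may be precise.

## 3. Algorithm for solving POMDPIPs

### 3.1. A common form for the two cases

Let $T_a$ be the nominal transition matrix and $D_{a,o}$ the diagonal matrix with entries $O(\cdot,a,o)$. Let $r_a(s)=\sum_{s'}T(s,a,s')R(s,a,s')$.

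We divide time into rounds. In a round that starts in state $s$, the agent sees a signal $i$ with probability $G_i(s,s)$, where $G_i$ is diagonal. It chooses $a$ and gains $r_a(s)$. It then moves to $s'$ and sees a signal $j$ with probability $K_{aj}(s,s')$. Only one of the two signals is used in each case.

- In Case G, $i$ has a single value, $G_i=I$, $j=o$ and $K_{aj}=T_aD_{a,o}$. We put $\eta=\epsilon(\epsilon+(1-\epsilon)\min O)$, where $\min O$ is the smallest entry of $O$. Thus $\epsilon^2\le\eta\le\epsilon$.
- In Case F, $j$ has a single value, $K_{aj}=T_a$, $i=o$ and $G_i=D_{a,o}$, which does not depend on $a$. We put $\eta=\epsilon$.

Extend each function $F$ on $\Delta$ to nonnegative vectors by $F(x)=|x|F(x/|x|)$ and $F(0)=0$. Define

$$Q_F(b,a)=br_a+\gamma\sum_jF(bK_{aj}),\qquad \mathcal LF(b)=\sum_i\max_aQ_F(bG_i,a).$$

The operator $\mathcal L$ is monotone and preserves convexity and continuity. It satisfies $\mathcal L(F+c)=\mathcal LF+\gamma c$ on $\Delta$ for constants $c$. The function $V_\tau=\mathcal L^\tau0$ is the optimal nominal value of $\tau$ rounds. For continuous $F$, put

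$$\mathcal P^+F(b)=\max_{b'\in C_\eta(b)}F(b'),\qquad \mathcal P^-F(b)=\min_{b'\in C_\eta(b)}F(b').$$

If $F$ is convex, the maximum is attained at one of the $n$ points $(1-\eta)b+\eta\delta_s$.

### 3.2. Determining the terminal constant

Set

$$d=3\Big\lceil\frac4\eta\ln\frac2\eta\Big\rceil,\qquad c=\min_{b\in\Delta}\ \max_{1\le\tau\le d}\frac{\mathcal P^+V_\tau(b)}{1-\gamma^\tau},\tag{2}$$

and define the *short optimistic value*

$$U(b)=\max_{1\le\tau\le d}\big\{\mathcal P^+V_\tau(b)+\gamma^\tau c\big\}.\tag{3}$$

The functions $U$ and $\mathcal LU$ are convex.

### 3.3. OPTIMISTIC-LOOKAHEAD procedure

Let $\mathrm{TILT}(f)$ be a maximizer of $\mathcal LU$ among the $n$ beliefs $(1-\eta)f+\eta\delta_s$. Below, normalizing the zero vector gives the uniform belief.

> **Procedure OPTIMISTIC-LOOKAHEAD**
>
> Compute $c$ and set $\hat b=p_0$. Repeat the following steps.
>
> 1. Take an action $a$ that maximizes $Q_U(\hat b,a)$.
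> 2. Observe $o$ and update $\hat b$:
>    - In Case G, normalize $\hat bT_aD_{a,o}$ and apply TILT to the result.
>    - In Case F, normalize $\mathrm{TILT}(\hat bT_a)D_{a,o}$.

## 4. Theoretical analyses

### 4.1. Exactness and computational complexity of the algorithm

**Theorem 1.** *OPTIMISTIC-LOOKAHEAD implements a quasi-optimal policy in Case G, and an E-admissible policy in Case F. It produces its first $t$ actions in $k^{O(d)}\,\mathrm{poly}(N,t)$ bit operations, where the degree of the polynomial is an absolute constant.*

*In Case G, $d=O(\epsilon^{-2}\log(1/\epsilon))$. In Case F, and in Case G when $|\Theta|=1$, $d=O(\epsilon^{-1}\log(1/\epsilon))$.*

**Proof.** See Appendix B. □

Here are three consequences.

First, since $k\le N$, the running time is polynomial for every fixed $\epsilon$. This holds even though $\gamma$ and $R$ are written in binary.

Second, if the numbers of actions and observations are fixed, then $\epsilon$ affects only the constant factor.

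Last, the reward-loss bound in [9, Theorem 1] holds for all quasi-optimal policies, so it applies to this algorithm.

### 4.2. A bound on the speed of any algorithm

The *gap exponential time hypothesis* (Gap-ETH) [6,13] asserts that there are constants $\delta\in(0,1)$ and $c_0>0$ with the following property. No algorithm running in time $O(2^{c_0v})$ distinguishes satisfiable 3-CNF formulas in $v$ variables from those in which every assignment violates at least a fraction $\delta$ of the clauses.

**Theorem 2.** *Assume Gap-ETH. There is $c_1>0$ such that, for every sufficiently small fixed rational $\epsilon$, no algorithm finds the first action of a quasi-optimal policy in time $O(N^{c_1/\epsilon})$. This holds for problems with $|\Theta|=1$ that belong to both Case G and Case F.*

**Proof.** See Appendix C. □

Thus the exponent in Case F is optimal up to the factor $\log(1/\epsilon)$.

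### 4.3. The number of first-order beliefs

The algorithm of [9] lists the set $\hat B=\{\hat b_h\}$ of beliefs over all histories. The next result determines how small this set can be made in the worst case.

**Theorem 3.**

*(a) Suppose that the transitions are $\epsilon$-imprecise, with no condition on $O$ or $R$. Let $\Lambda=2+\lceil\epsilon^{-1}\ln(n/\epsilon^2)\rceil$. There is a choice with $\nu_{h,a,o}=\nu_h$ for which $|\hat B|\le(k^\Lambda+2)k^\Lambda$. An E-admissible finite-state policy can be computed in time $k^{O(\Lambda)}\mathrm{poly}(N)$.*

*(b) For every fixed $\epsilon$ and all sufficiently large $k$, there is a problem belonging to both cases, with $n\le k^2$, for which every choice of second-order beliefs gives $|\hat B|\ge k^{\Omega(\epsilon^{-1}\log n)}$.*

**Proof.** See Appendix D. □

Part (a) replaces the exponential dependence on $n$ in [9] by a quasi-polynomial bound. A window of order $\epsilon^{-1}\log n$ was known to suffice for predicting the observations of a hidden Markov model with small average error [16]. In part (a), beliefs over the hidden states coincide exactly, on every history.

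Part (b) shows that no rule for merging beliefs can achieve the running time of Theorem 1.

## 5. Conclusion

For every fixed imprecision, the infinite-horizon planning problem of [9] can be solved exactly in polynomial time. Under Gap-ETH, the degree of the polynomial must grow at least in proportion to $1/\epsilon$.

Several questions remain.

First, the optimal exponent in Case G lies between the orders $\epsilon^{-1}$ and $\epsilon^{-2}\log(1/\epsilon)$.

Second, for precise sensors that depend on the action, we have only the quasi-polynomial bound of Theorem 3(a).

Last, the depth in Eq. (2) is too large for direct use with small $\epsilon$, and we have made no experiments. A test that certifies a smaller depth for a given problem would be useful.

## Appendix A. Intervals of positive width

Consider a row with $m$ entries. Let $l$ and $u$ be the vectors of their smallest and largest values over $M$, so that $u-l\ge\sigma$ entrywise.

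A row that attains an upper bound shows that $|l|\le1-\sigma$. A row that attains a lower bound shows that $|u|\ge1+\sigma$. We also have $|u|\ge m\sigma$.

Let $\epsilon=\sigma^2/2$. Then $|u|-m\epsilon\ge1$, by the first bound on $|u|$ if $m\le2/\sigma$ and by the second otherwise. Hence the segment from $l$ to $u-\epsilon\mathbf 1$ contains a point $x$ with $|x|=1-\epsilon$. For every distribution $q$, the row $x+\epsilon q$ lies between $l$ and $u$. Thus $x/(1-\epsilon)$ serves as the nominal row.

## Appendix B. Proof of Theorem 1

Lemma 1 shows that the required changes of belief are permitted. Lemma 2 constructs the pessimistic value $V$. Lemmas 3 and 4 prove the main inequality $V\le U$. Lemma 5 shows that the optimistic agent gains at least $U$. We then combine these facts into a solution of Eq. (1).

For a history $h$ and an action $a$, let $w_j=|\hat b_hK_{aj}|$, and let $f_j$ be the normalization of $\hat b_hK_{aj}$. Identify each observation $o$ with the pair $(j,i)$, one of whose components is trivial.

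**Lemma 1.** *Choose any $p_j\in C_\eta(f_j)$, recursively for all $h$, $a$ and $j$. There are second-order beliefs for which $\hat b_{h;\langle a,o\rangle}$ is the normalization of $p_jG_i$, and*

$$\hat\rho(h,a)=\hat b_hr_a,\qquad \hat P(o|h,a)=w_j|p_jG_i|.$$

*In Case F, they can be chosen with $\nu_{h,a,o}=\nu_h$.*

**Proof.** In Case F, write $p_j=(1-\epsilon)\hat b_hT_a+\epsilon q_{h,a}$. At $h$, use the single model with transition rows $(1-\epsilon)T(s,a,\cdot)+\epsilon q_{h,a}$ and the nominal sensor. The expected reward is unchanged because $R$ does not depend on $s'$.

In Case G, use the nominal model for $\nu_h$. It remains to construct $\nu_{h,a,o}$. Write $p=\hat b_hT_a$ and $O(s)=O(s,a,o)$.

The target $p_j$ is proportional to $p(s)O(s)+\theta q(s)$ for some distribution $q$ and some $0<\theta\le\eta/(1-\epsilon)$. Indeed, if $w_j>0$, take $\theta=\eta w_j/(1-\eta)$. If $w_j=0$, take $\theta=\eta$ and $q=p_j$.

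Put

$$\bar O(s)=(1-\epsilon)O(s)+\epsilon\ge\eta/\epsilon,\qquad x(s)=\theta q(s)/\bar O(s).$$

Then $0<|x|\le\epsilon/(1-\epsilon)$. Mix every row of $T_a$ with $x/|x|$, giving the latter the weight $|x|/(1+|x|)\le\epsilon$. The predicted belief becomes $(p+x)/(1+|x|)$.

Next, set

$$O'(s,a,o)=\frac{p(s)O(s)+x(s)\bar O(s)}{p(s)+x(s)},$$

using $O(s)$ if the denominator is zero. This number lies between $O(s)$ and $\bar O(s)$. It is therefore obtained by mixing the nominal row with the point mass at $o$, with weight at most $\epsilon$. The posterior under this permissible model is proportional to $p(s)O(s)+\theta q(s)$, as required. □

For a column vector $\beta\in\mathbb R^S$, put

$$\beta^\flat=(1-\eta)\beta+\eta(\min\beta)\mathbf 1.$$

Note that $b\beta^\flat=\min_{b'\in C_\eta(b)}b'\beta$ and $\min\beta^\flat=\min\beta$. Each coordinate of $\beta^\flat$ is concave in $\beta$.

**Lemma 2.** *There is a nonempty compact set $\Gamma\subset\mathbb R^S$ such that $V(b)=\max_{\beta\in\Gamma}b\beta^\flat$ has the following properties.*

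*(i) $V=\mathcal P^-\mathcal LV$.*

*(ii) $\min_bV(b)=\max_{\beta\in\Gamma}\min\beta$.*

*(iii) For each $\beta\in\Gamma$, there are distributions $\pi(\cdot|i)$ on $A$ and vectors $\beta_{iaj}\in\Gamma$ with*

$$\beta\le\sum_{i,a}\pi(a|i)\,G_i\Big(r_a+\gamma\sum_jK_{aj}\beta_{iaj}^\flat\Big).\tag{B.1}$$

**Proof.** Let $\mathcal A_0$ be the cube of vectors whose entries have absolute value at most $\max|R|/(1-\gamma)$. For a nonempty compact convex set $\mathcal A\subset\mathcal A_0$, let $\Gamma(\mathcal A)$ consist of all vectors

$$\sum_{i,a}\pi(a|i)\,G_i\Big(r_a+\gamma\sum_jK_{aj}\alpha_{iaj}\Big),\qquad\alpha_{iaj}\in\mathcal A.$$

This set lies in $\mathcal A_0$. It is a sum over $i$ of convex hulls of finite unions of compact convex sets, so it is compact and convex. If $F$ is the support function of $\mathcal A$ on $\Delta$, then $\mathcal LF$ is that of $\Gamma(\mathcal A)$.

Define

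$$\Psi(\mathcal A)=\{\alpha\in\mathcal A_0\mid\alpha\le\beta^\flat\text{ for some }\beta\in\Gamma(\mathcal A)\}.$$

This set contains each such $\beta^\flat$. It is compact, and it is convex by the concavity noted above.

Since $\Psi$ is monotone, the sets $\Psi^l(\mathcal A_0)$ decrease to a nonempty compact convex set $\mathcal A$, and $\Psi(\mathcal A)\subset\mathcal A$. Conversely, each $\alpha\in\mathcal A$ has, for every $l$, a witness $(\pi,(\alpha_{iaj}))$ with $\alpha_{iaj}\in\Psi^l(\mathcal A_0)$. A convergent subsequence of these witnesses shows that $\alpha\in\Psi(\mathcal A)$. Thus $\mathcal A=\Psi(\mathcal A)$.

Take $\Gamma=\Gamma(\mathcal A)$. Then (iii) holds, and $V$ is the support function of $\mathcal A$ on $\Delta$. The minimax theorem gives

$$V(b)=\max_{\beta\in\Gamma}\min_{b'\in C_\eta(b)}b'\beta=\min_{b'\in C_\eta(b)}\mathcal LV(b'),$$

which is (i). Applying the same theorem to $b\beta^\flat$ on $\Delta\times\Gamma$ gives (ii). □

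**Lemma 3.** *Let $\lambda=e^{-\eta/4}$. For every bounded sequence $y_0,y_1,\ldots\ge0$, there is $1\le\tau\le d$ such that*

$$\eta\sum_{t=0}^{\tau}y_t-y_\tau+\frac{\eta^2}{2}\sum_{t\ge\tau}\lambda^{t-\tau}y_t\ \ge\ \frac\eta2\sum_{t\ge0}\lambda^ty_t.\tag{B.2}$$

**Proof.** Let $\ell=d/3$, so that $\lambda^\ell\le\eta/2$. Choose $\tau$ at random in $\{\ell,\ldots,d\}$ with

$$\Pr(\tau\ge t)=(1-\eta/2)^{t-\ell}\qquad(\ell\le t\le d).$$

We always have $(\eta^2/2)\lambda^{-\tau}\ge\eta$. Hence the coefficient of $y_t$ in the expectation of the left-hand side of Eq. (B.2) is at least

$$\eta\Pr(\tau\ge t)-\Pr(\tau=t)+\eta\lambda^t\Pr(\tau\le t).$$

For $t\ne d$, we have $\Pr(\tau=t)\le(\eta/2)\Pr(\tau\ge t)$. Since $\Pr(\tau\ge t)+\Pr(\tau\le t)\ge1$, the coefficient is at least $(\eta/2)\lambda^t$.

For $t=d$, we have $\Pr(\tau\le d)=1$ and

$$\Pr(\tau=d)=(1-\eta/2)^{2\ell}\le\lambda^{4\ell}\le(\eta/2)\lambda^d,$$

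which gives the same bound. Thus Eq. (B.2) holds in expectation, and therefore for some $\tau$. □

**Lemma 4.** $V\le U$.

**Proof.** Let $v_0=\min_bV(b)$. Subtract $(1-\gamma)v_0$ from all rewards, and $v_0\mathbf 1$ from all members of $\Gamma$. This preserves Lemma 2. It lowers $V_\tau$ by $(1-\gamma^\tau)v_0$, and it lowers $V$, $c$ and $U$ by $v_0$. We may therefore assume $v_0=0$.

Put

$$m(\beta)=-\min\beta,\qquad e(\beta,s)=\beta(s)+m(\beta)\ge0.$$

By Lemma 2(ii), $m$ vanishes at some member of $\Gamma$. Also,

$$\beta^\flat(s)=\beta(s)-\eta\,e(\beta,s).\tag{B.3}$$

First, we turn each $\beta\in\Gamma$ into a strategy for the nominal model. Fix a representation (B.1) for every $\beta$. Define a Markov chain $(\beta_t,s_t)$ with $\beta_0=\beta$ and $s_0\sim b$ as follows. In each round, draw $i$, draw $a$ from the distribution $\pi(\cdot|i)$ attached to $\beta_t$, and draw $(j,s_{t+1})$. Then set $\beta_{t+1}=(\beta_t)_{iaj}$.

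The vector $\beta_t$ is determined by $\beta$ and by the past signals and actions. The actions therefore form a legitimate randomized strategy, and its expected discounted reward over $\tau$ rounds is at most $V_\tau(b)$.

Write

$$y_t=\gamma^tE\,e(\beta_t,s_t),\qquad z_t=\gamma^tE\,m(\beta_t),$$

so that $\gamma^tE\beta_t(s_t)=y_t-z_t$. By Eqs. (B.1) and (B.3), the expected discounted reward of round $t$ is at least

$$(y_t-z_t)-(y_{t+1}-z_{t+1})+\eta y_{t+1}.$$

Sum over $t<\tau$ and use $y_0-z_0=b\beta^\flat+\eta y_0$. This gives

$$V_\tau(b)\ge b\beta^\flat+\eta\sum_{t=0}^\tau y_t-y_\tau+z_\tau.\tag{B.4}$$

Next, define

$$\Phi(\beta,b)=\sum_{t\ge0}\lambda^ty_t,\qquad \zeta=\sup_{\beta\in\Gamma,\ s\in S}\Big\{\frac{\eta^2}2\Phi(\beta,\delta_s)-m(\beta)\Big\}.$$

The function $\Phi$ is nonnegative, bounded, and linear in $b$. Thus $0\le\zeta<\infty$. By the Markov property and the definition of $\zeta$,

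$$\frac{\eta^2}2\sum_{t\ge\tau}\lambda^{t-\tau}y_t=\gamma^\tau E\Big\{\frac{\eta^2}2\Phi(\beta_\tau,\delta_{s_\tau})\Big\}\le z_\tau+\gamma^\tau\zeta.$$

Combine this with Eq. (B.4) and Lemma 3. For all $\beta\in\Gamma$ and $b\in\Delta$, we obtain

$$\max_{1\le\tau\le d}\{V_\tau(b)+\gamma^\tau\zeta\}\ge b\beta^\flat+\frac\eta2\Phi(\beta,b).\tag{B.5}$$

Last, we use Eq. (B.5) twice. Take any $f\in\Delta$ and $s\in S$, and put $b=(1-\eta)f+\eta\delta_s$. Then $b\beta^\flat\ge-m(\beta)$ and $\Phi(\beta,b)\ge\eta\Phi(\beta,\delta_s)$. Hence

$$\max_{1\le\tau\le d}\{\mathcal P^+V_\tau(f)+\gamma^\tau\zeta\}\ge\frac{\eta^2}2\Phi(\beta,\delta_s)-m(\beta).$$

The left-hand side does not depend on $\beta$ or $s$, so it is at least $\zeta$. Thus every $f$ has some $\tau$ with $\mathcal P^+V_\tau(f)\ge(1-\gamma^\tau)\zeta$. By Eq. (2), $c\ge\zeta$.

It follows that $U(b)$ is at least the left-hand side of Eq. (B.5), for every $b$. Dropping $\Phi\ge0$ and maximizing over $\beta$ gives $U(b)\ge V(b)$. □

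The next lemma uses the usual monotonicity argument for lookahead policies [3].

**Lemma 5.** $U\le\mathcal P^+\mathcal LU$.

**Proof.** Eq. (2) gives $U\ge c$. Since $b\in C_\eta(b)$, Eq. (3) gives $U\ge V_\tau+\gamma^\tau c$ for $1\le\tau\le d$. This inequality therefore holds for $0\le\tau\le d$. Applying $\mathcal L$ gives $\mathcal LU\ge V_\tau+\gamma^\tau c$ for $1\le\tau\le d$. Now apply $\mathcal P^+$ and maximize over $\tau$. □

**Proof of exactness.** Call a history *regular* if all its actions are those of the procedure. Call $(h,a)$ regular if $h$ is regular and $a$ is the procedure's action at $h$.

Apply Lemma 1 with the following choices. If $(h,a)$ is regular, let $p_j=\mathrm{TILT}(f_j)$. Otherwise, let $p_j$ minimize $\mathcal LV$ over $C_\eta(f_j)$. On regular histories, $\hat b_h$ is the belief held by the procedure.

For a function $F$, write $\bar F(h)=\max_aQ_F(\hat b_h,a)$. Lemma 1 gives

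$$\hat\rho(h,a)+\gamma\sum_o\hat P(o|h,a)\bar F(h;\langle a,o\rangle)=\hat b_hr_a+\gamma\sum_jw_j\,\mathcal LF(p_j).\tag{B.6}$$

If $(h,a)$ is not regular and $F=V$, the right-hand side equals $Q_V(\hat b_h,a)$, by Lemma 2(i). If $(h,a)$ is regular and $F=U$, it is at least $Q_U(\hat b_h,a)=\bar U(h)$, by Lemma 5.

For regular $h$, let $J(h)$ be the value of following the procedure from $h$, with rewards $\hat\rho$ and observation probabilities $\hat P$. Iterating the inequality for $\bar U$, which is bounded, gives $J(h)\ge\bar U(h)$. By Lemma 4,

$$J(h)\ge\bar U(h)\ge Q_V(\hat b_h,a)\qquad\text{for every }a.\tag{B.7}$$

Define $\hat V=J$ on regular histories and $\hat V=\bar V$ on the others. This function is bounded. We check Eq. (1).

At a history that is not regular, no successor is regular. By Eq. (B.6), each action $a$ has value $Q_V(\hat b_h,a)$, and the maximum of these is $\hat V(h)$.

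At a regular history, the procedure's action has value $J(h)$. Every other action has value $Q_V(\hat b_h,a)$, which is at most $J(h)$ by Eq. (B.7).

Thus $\hat V$ solves Eq. (1) at all histories, and the procedure's actions attain the maximum. Choosing any maximizer at the remaining histories gives a quasi-optimal policy that the procedure implements. In Case F it is E-admissible, by Lemma 1. □

**Proof of the running time.** The objects $V$, $\Gamma$ and $\zeta$ occur only in the analysis and are never computed.

Expanding $V_\tau=\mathcal L^\tau0$ gives a tree of sums and maxima with $k^{O(d)}$ nodes. When beliefs are left unnormalized, the reward terms in this tree are linear in the initial belief. Their coefficients have $\mathrm{poly}(N,d)$ bits.

The constant $c$ is the least number for which some $b\in\Delta$ satisfies

$$(1-\gamma^\tau)c\ge V_\tau((1-\eta)b+\eta\delta_s)\qquad(1\le\tau\le d,\ s\in S).$$

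Replace each maximum in these $nd$ trees by a variable that is constrained to be at least each of its arguments. This gives a linear program of size $k^{O(d)}\mathrm{poly}(N)$, which can be solved exactly in time polynomial in that size.

Each step of the procedure evaluates $O(n^2kd)$ such trees. Store the current belief as an integer vector up to scale. Once $s$ is selected, TILT is the linear map $x\mapsto(1-\eta)x+\eta|x|\delta_s$. The other updates are also linear, or are resets to the uniform belief. The stored vector therefore grows by at most $\mathrm{poly}(N)$ bits per step. The stated time bound follows, and the bounds on $d$ follow from the values of $\eta$. □

## Appendix C. Proof of Theorem 2

We adapt the hidden-clause construction of [15]. Let $t=\lfloor\delta/(17\epsilon)\rfloor$, and take $\epsilon$ small enough that $t\ge2$. Put $\gamma=1-1/t$, so that $\gamma^t\ge1/4$.

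Given a formula in $v$ variables, divide the variables into $t$ blocks of at most $\lceil v/t\rceil$ each. Let $A=\{0,1\}^{\lceil v/t\rceil}$ and $|\Theta|=1$.

Apart from an absorbing state with zero reward, a state consists of a clause, a stage in $\{0,\ldots,t\}$, and a flag. Under $p_0$, the clause is uniform and the stage and flag are zero. The nominal transitions are deterministic.

- At stage 0, the all-zero action gains $\gamma^t(1-\delta/2)$ and leads to the absorbing state. Every other action gains nothing and leads to stage 1.
- At stage $l\ge1$, the action assigns block $l$. The flag is set to 1 if this assignment satisfies the clause. For $l<t$, there is no reward and the stage advances. For $l=t$, the reward is the updated flag and the process is absorbed.

Allow each transition probability to vary by $\epsilon$ within $[0,1]$. Since the nominal rows are point masses, the permitted rows are exactly their $\epsilon$-contaminations. Hence every choice of second-order beliefs gives $\hat\rho(h,a)=\hat b_hr_a$ and $\hat b_{h;\langle a,o\rangle}\in C_\epsilon(\hat b_hT_a)$.

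Let $V^\circ$ be the nominal optimal value function. Every action sequence gains a total in $[0,1]$ from every state. Therefore $|V^\circ(b')-V^\circ(b)|\le\epsilon$ whenever $b'\in C_\epsilon(b)$.

Let $D=\sup_h|\hat V(h)-V^\circ(\hat b_h)|$. Each action value in Eq. (1) differs from its nominal counterpart at $\hat b_h$ by at most $\gamma(D+\epsilon)$. Hence $D\le\gamma(D+\epsilon)$, and so

$$\gamma(D+\epsilon)\le\frac{\epsilon}{1-\gamma}\le\frac\delta{17}.$$

At the empty history, every nonzero action has nominal value $\gamma^t$ times the largest satisfiable fraction of clauses. If the formula is satisfiable, this exceeds the value of the zero action by at least $\delta/8$. If every assignment violates a fraction $\delta$ of the clauses, it falls short by at least $\delta/8$. Since $2\delta/17<\delta/8$, the first action of any quasi-optimal policy distinguishes the two situations.

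Finally, $N\le2^{v/t}\mathrm{poly}(v)$ and $t\ge\delta/(34\epsilon)$. With $c_1=c_0\delta/35$ and $\epsilon$ sufficiently small, constructing the problem and running an $O(N^{c_1/\epsilon})$ algorithm would take time $O(2^{c_0v})$. This contradicts Gap-ETH. □

## Appendix D. Proof of Theorem 3

**Part (a).** Use the nominal sensor, and divide time into epochs of $\Lambda$ steps. Within an epoch, maintain a reference prediction $u$ of the next state. It is uniform at the first step and is afterwards updated by nominal filtering.

At each step, let $f=\hat b_hT_a$. In the first $\Lambda-1$ steps, contaminate all rows of $T_a$ by $u$. The agent's prediction is then $p=(1-\epsilon)f+\epsilon u$.

For a distribution $p$ with the same support as $u$, let $x\le1\le X$ be the smallest and largest values of $p(s)/u(s)$ on that support. Put $\omega=X/x-1$. At the first step, $\omega\le n/\epsilon$.

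Conditioning and nominal prediction apply the same nonnegative linear map to $p$ and $u$, followed by rescaling. They preserve equality of supports and do not increase $\omega$. This is the familiar nonexpansion of Hilbert's projective metric. Mixing with $u$ changes $\omega$ into

$$\frac{(1-\epsilon)(X-x)}{(1-\epsilon)x+\epsilon}\le(1-\epsilon)\omega.$$

At step $\Lambda$, the pair $(f,u)$ therefore has $\omega\le(n/\epsilon)(1-\epsilon)^{\Lambda-2}\le\epsilon$. It follows that $(1-\epsilon)f\le(1-\epsilon^2)u\le u$, and hence $u\in C_\epsilon(f)$. At this step, choose the contamination that makes $p=u$.

The belief at the end of the epoch now depends only on that epoch's actions and observations. If a normalizing constant ever vanishes, take the uniform belief and begin a new epoch.

There are at most $k^\Lambda+2$ possible beliefs at the start of an epoch, and at most $k^\Lambda$ incomplete epochs. Such a pair determines both the current belief and the model. Thus Eq. (1) reduces to an MDP on at most $(k^\Lambda+2)k^\Lambda$ states. Its entries have $\mathrm{poly}(N,\Lambda)$ bits: within an epoch, $u$ is a nominal filter, and mixing with a given $u$ is linear in the unnormalized belief. Linear programming solves this MDP in the stated time. □

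**Part (b).** Let $|\Theta|=1$ and $|A|=k$. Let $t$ be the largest integer with $(1-\epsilon)^t\ge k^{-1/2}$, so that $t=\Theta(\epsilon^{-1}\log k)$.

The states are the triples $(l,j,a')$ with $0\le l\le t$, $1\le j\le t$ and $a'\in A$. Thus $n=t(t+1)k\le k^2$ for large $k$. Initially $l=0$, $j$ is uniform, and $a'$ is a fixed action.

While $l<t$, each action increases $l$ by one. It is also recorded in the third coordinate if the new value of $l$ equals $j$. States with $l=t$ are absorbing. Allow each transition probability to vary by $\epsilon$ within $[0,1]$, and take any reward that does not depend on the next state.

After actions $a_1,\ldots,a_t$, every choice of second-order beliefs gives

$$\hat b(t,j,a_j)\ge\frac{(1-\epsilon)^t}{t}\ge\frac1{t\sqrt k}\qquad(1\le j\le t).$$

For a given belief $b$, let $Z_j=\{a\mid b(t,j,a)\ge1/(t\sqrt k)\}$. Then $\sum_j|Z_j|\le t\sqrt k$. By the inequality of arithmetic and geometric means, at most $\prod_j|Z_j|\le k^{t/2}$ action sequences of length $t$ can lead to $b$. There are $k^t$ such sequences in all. Hence $|\hat B|\ge k^{t/2}=k^{\Omega(\epsilon^{-1}\log n)}$. □

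## References

[1] D. Abreu, On the theory of infinitely repeated games with discounting, Econometrica 56 (1988) 383–396.

[2] D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica 58 (1990) 1041–1063.

[3] D.P. Bertsekas, Dynamic Programming and Optimal Control, second ed., Athena Scientific, 2001.

[4] E.M. Bovy, M. Suilen, S. Junges, N. Jansen, Imprecise probabilities meet partial observability: Game semantics for robust POMDPs, arXiv:2405.04941, 2024.

[5] F.G. Cozman, E. Krotkov, Quasi-Bayesian strategies for efficient plan generation: Application to the planning to observe problem, in: UAI, 1996, pp. 186–193.

[6] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128, 2016.

[7] O. Dobson, V. Jog, C.H.M. Shiu, Quasipolynomial-time planning for decodable POMDPs, arXiv:2611.09778, 2026.

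[8] N. Golowich, A. Moitra, D. Rohatgi, Planning in observable POMDPs in quasipolynomial time, arXiv:2201.04735, 2022.

[9] H. Itoh, K. Nakamura, Partially observable Markov decision processes with imprecise parameters, Artificial Intelligence 171 (2007) 453–490.

[10] N. Jiang, A. Kulesza, S. Singh, R. Lewis, The dependence of effective planning horizon on model accuracy, in: AAMAS, 2015.

[11] I. Levi, On indeterminate probabilities, Journal of Philosophy 71 (1974) 391–418.

[12] O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003) 5–34.

[13] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: ICALP, 2017.

[14] T. Osogami, Robust partially observable Markov decision process, in: ICML, 2015.

[15] C.H. Papadimitriou, J.N. Tsitsiklis, The complexity of Markov decision processes, Mathematics of Operations Research 12 (1987) 441–450.

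[16] V. Sharan, S. Kakade, P. Liang, G. Valiant, Prediction with a short memory, in: STOC, 2018; arXiv:1612.02526.

[17] Y. Wang, S. Zou, Online robust reinforcement learning with model uncertainty, in: NeurIPS, 2021; arXiv:2109.14523.
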